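\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem{notation}{Notation}

\newcommand{\cc}{\hat{c}}
\newcommand{\rr}{\hat{r}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Note on the Ratio of Bundled to Separate Revenue\\for Independent Items of Several Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two ways of selling items to a single additive buyer with independent values: in one bundle, or separately. The worst-case ratio of the two revenues is $1/k$ for $k$ arbitrary items (Hart and Nisan \cite{HN}), and $\rr\approx 0.5597$ for any number of identically distributed items (Kupfer \cite{Kup}). We show that for any number of items drawn from at most $m$ different distributions, the worst-case ratio is exactly $1/(m-1+1/\rr)$, for every $m$. The same tight bound holds for arbitrary independent items when the separate sale uses at most $m$ different prices.
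\end{abstract}

\section{Introduction}
A seller offers $k$ items to one additive buyer. The buyer's values are independent, and the seller knows only their distributions. We say that two items are of the same \emph{type} if their values have the same distribution. This note concerns a seller who has few types of items but may have many items of each type.

A single item is sold optimally by posting a price, as shown by Myerson \cite{Mye}. With several items, the seller can post a price for each item or one price for all of them together. The best revenues from these two methods are denoted by $SRev$ and $BRev$, and the best revenue from any mechanism by $Rev$.

The worst case of $BRev/SRev$ is known at two extremes. For $k$ items of arbitrary types, Hart and Nisan \cite[Proposition 14 and Example 27]{HN} showed that it is $1/k$. For any number of items of one type, Kupfer \cite{Kup} showed that it is a constant $\rr=0.5596\ldots$. Between these extremes, Bateni et al.\ \cite{BDHS} gave a bound logarithmic in $k$ for rescaled copies of one distribution. For $m$ types, applying Kupfer's theorem to the most profitable type gives a ratio of at least $\rr/m$, and the example of Hart and Nisan shows that no more than $1/m$ can be guaranteed. We determine the exact value.

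\begin{theorem}\label{main}
For an integer $m\geq1$, let
\[\rr_m=\frac{1}{m-1+1/\rr}=\frac{1}{m+0.7866\ldots}.\]
Every product distribution $F$ with at most $m$ types satisfies
\[BRev(F)\geq \rr_m\, SRev(F).\]
More generally, for every product distribution $F$, the revenue $BRev(F)$ is at least $\rr_m$ times the revenue of any separate sale that uses at most $m$ different prices. Both bounds are tight: for every $m$ and $\epsilon>0$ there is a product distribution $F$ with $m$ types such that
\[BRev(F)<(\rr_m+\epsilon)\,SRev(F).\]
\end{theorem}

For example, $\rr_2\approx35.9\%$ and $\rr_3\approx26.4\%$, whereas $\rr/2\approx28.0\%$ and $\rr/3\approx18.7\%$. In terms of $SRev/BRev$, the first type contributes $1/\rr$ and each further type contributes exactly $1$. So the loss found by Kupfer is paid only once. Treating a group of items as one item, we see that the theorem also covers any sale of disjoint bundles at $m$ different prices.

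Recent work compares bundling with the optimal mechanism. Giannakopoulos and Hahn \cite{GH} proved that $Rev\leq(k+1-1/k)BRev$ for $k$ independent items and that $Rev\leq2.5\,BRev$ for one type. Huang \cite[Theorem 1.2]{Hua} proved that $Rev\leq SRev+\frac{\pi^2}{6}BRev$ for every product distribution. Combining Huang's inequality with Theorem \ref{main}, and using $Rev\geq SRev$ for the other direction, we can replace the number of items by the number of types.

\begin{corollary}
The supremum of $Rev(F)/BRev(F)$ over product distributions with at most $m$ types lies between $m+0.786$ and $m+2.432$.
\end{corollary}

We do not determine the additive constant here, and the upper bounds of \cite{GH} are better when $m=1$ or $m\geq k-1$. Finally, we restrict the range of the prices instead of their number. The worst case is then asymptotically attained by rare items alone.

\begin{theorem}\label{range}
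Let $H\geq100$. For every product distribution $F$, a separate sale with all prices in $[1,H]$ earns at most
\[\Big(1+\ln H+\frac{15(1+\ln H)^2}{H}\Big)BRev(F).\]
For every $\epsilon>0$, there is a product distribution $F$ for which such a sale earns more than $(1+\ln H-\epsilon)BRev(F)$.
\end{theorem}

\section{Notation and Preliminaries}

For a nonnegative random variable $Z$, let $Rev(Z)=\sup_{t>0}t\,\PP(Z\geq t)$. This quantity is monotone in $Z$ and scales linearly. Let $F=F_1\times\dots\times F_k$, and let $X_i\sim F_i$ be the independent nonnegative item values. Then
\begin{itemize}
\item a separate sale at prices $p_1,\dots,p_k$ earns $\sum_i p_i\PP(X_i\geq p_i)$;
\item $SRev(F)=\sum_i Rev(X_i)$;
\item $BRev(F)=Rev(\sum_i X_i)$.
\end{itemize}
To avoid trivial cases we assume $0<SRev(F)<\infty$.

A \emph{Bernoulli sum} is a finite sum $N=\sum_iB_i$ of independent $\{0,1\}$-valued variables, whose means $q_i$ may differ. A \emph{weighted Bernoulli sum} is $S=\sum_ip_iB_i$, where the weights $p_i$ are positive constants. If all weights are at most $1$, then $\Var S\leq\sum_ip_i^2q_i\leq\EE S$.

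\begin{notation}
As in \cite{Kup}, $h_d(x)=1-e^{-x}\sum_{i=0}^{d-1}x^i/i!$ denotes the probability that a Poisson variable of mean $x$ is at least $d$. In particular $h_0=1$. We also use:
\begin{enumerate}
\item $\cc=2.6556\ldots$, the positive root of $2h_2(x)=3h_3(x)$;
\item $\rr=2h_2(\cc)/\cc=0.5596\ldots$ and $\kappa=1/\rr=1.7866\ldots$;
\item $G(c)=c/(1-e^{-c})$ for $c>0$, with $G(0)=1$.
\end{enumerate}
\end{notation}

For $d\geq1$ we have $h_d'(x)=e^{-x}x^{d-1}/(d-1)!$, so $h_d$ is increasing, and it is concave on $[d-1,\infty)$. The function $G$ is increasing and satisfies $G(c)-c=c/(e^c-1)\leq1$. It is convex, because
\[G''(c)=\frac{e^c\big((c-2)e^c+c+2\big)}{(e^c-1)^3}\quad\text{and}\quad (c-2)e^c+c+2=\sum_{n\geq3}\frac{(n-2)c^n}{n!}.\]
We will use the values $G(1.29)<1.78$ and $G(1.8)<2.157$. These concavity and convexity facts reduce the numerical work below to evaluating elementary functions at finitely many listed points.

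\section{Upper Bound}

We begin with the example that bounds the worst-case ratio from above. It joins Kupfer's distribution to rare items of rapidly growing value, like those used by Hart and Nisan.

\begin{theorem*}
For every $m\geq1$ and $\epsilon>0$ there is a product distribution $F$ with $m$ types such that $BRev(F)<(\rr_m+\epsilon)SRev(F)$.
\end{theorem*}

\begin{proof}
We show by induction that for every $x<m-1+\kappa$ there is an instance with $m$ types, bounded values and $SRev/BRev>x$. For $m=1$ this is the example of \cite[Section 3]{Kup}: for $k$ items, each worth $1$ with probability $\cc/k$ and $0$ otherwise, $SRev/BRev$ tends to $\kappa$ as $k\to\infty$.

Now take an instance whose total value is at most $K$ and whose bundle revenue is $b$, so that $b\leq K$. For $M>K$, add an item worth $M$ with probability $b/M$ and $0$ otherwise. This adds one type and increases $SRev$ by $b$. A bundle price $t\leq K$ now earns at most $b+Kb/M$. A bundle price $t>K$ is accepted only if the new item has value $M$ and $t\leq M+K$, so it earns at most $(M+K)b/M$. Hence the new bundle revenue is at most $b(1+K/M)$. For large $M$, the ratio $SRev/BRev$ therefore increases by an amount arbitrarily close to $1$.
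\end{proof}

\section{Lower Bound}

The guarantee in Theorem \ref{main} will follow from the inequality
\begin{equation}\label{goal}
\EE S\leq(m-1+\kappa)Rev(S)
\end{equation}
for weighted Bernoulli sums with at most $m$ different weights. The idea is to lower the largest weight, at a cost of at most $Rev(S)$ in the mean, until it either merges with the next weight or is small enough for a variance bound. This reduces every $m$ to $m=2$, which is the delicate case.

Lemmas \ref{hoeffding}, \ref{moment} and \ref{mix} are general tools. Lemmas \ref{small} and \ref{large} treat a single weight, for mean at most $3$ and at least $3$ respectively. We cannot quote \cite{Kup} for this step, because merging creates unequal probabilities and because we need to know how much slack the bound has. Lemma \ref{two} uses that slack to handle two weights, and Lemma \ref{many} carries out the induction. We then return to general distributions.

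\begin{lemma}[Hoeffding \cite{Hoe}]\label{hoeffding}
Let $N$ be a Bernoulli sum and $Z$ a Poisson variable, both of mean $y$.
\begin{enumerate}
\item[(a)] $\PP(N\geq d)\geq h_d(y)$ for every integer $1\leq d\leq y$.
\item[(b)] $\EE g(N)\geq\EE g(Z)$ for every bounded concave $g$ on the nonnegative integers. In particular, $\PP(N\geq1)\geq1-e^{-y}$.
\end{enumerate}
\end{lemma}

Hoeffding states these comparisons with the binomial distribution that has the same mean and number of trials; see also \cite[Theorem 2.1]{TT}. The form above follows by adding trials of probability zero and passing to the limit.

The next lemma bounds the mean of a variable with small variance. Such bounds are standard in the analysis of bundling \cite{LY,BILW}. The extremal distribution behind the proof, a truncated equal-revenue distribution, is familiar from pricing under moment constraints \cite{Car}.

\begin{lemma}\label{moment}
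Let $Z\geq0$ be bounded, with $Rev(Z)\leq1$ and mean $\mu$.
\begin{enumerate}
\item[(a)] If $\Var Z\leq\mu$, then $\mu<2.75$.
\item[(b)] If $\Var Z\leq\mu^2/18$, then $\mu<1.75$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\mu\geq1$. Let $a=e^{\mu-1}$. Since $\PP(Z\geq t)\leq\min(1,1/t)$,
\[\EE Z^2-2a\mu=\int_0^\infty2(t-a)\PP(Z\geq t)\,dt\geq\int_0^a2(t-a)\min(1,1/t)\,dt=2a-1-2a\mu.\]
Thus $1+\Var Z/\mu^2\geq\psi(\mu)$, where $\psi(\mu)=(2e^{\mu-1}-1)/\mu^2$. The derivative of $\psi$ has the sign of $(\mu-2)e^{\mu-1}+1$, which vanishes at $\mu=1$ and increases afterwards. So $\psi$ is increasing on $[1,\infty)$. Part (a) follows from $\psi(2.75)>1.38>1+1/2.75$, and part (b) from $\psi(1.75)>1.0559>1+1/18$.
\end{proof}

Lemma \ref{hoeffding}(a) says nothing about a price $d$ above the mean. For such a price we randomize between $d-1$ and $d$. The proof starts from Hoeffding's method of varying two probabilities at a time.

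\begin{lemma}\label{mix}
Let $d\geq2$ be an integer, and let $0\leq\alpha\leq\beta$ satisfy $\frac{\alpha}{d-1}+\frac{\beta}{d}=1$. Every Bernoulli sum $N$ of mean $y\in[d-1,d]$ satisfies
\[Rev(N)\geq\Phi(y):=\min_{s\in\{0,\dots,d-1\}}\big\{\alpha h_{d-1-s}(y-s)+\beta h_{d-s}(y-s)\big\}.\]
The function $\Phi$ is concave on $[d-1,d]$.
\end{lemma}
\begin{proof}
Each term in the minimum is concave for $y\geq d-1$, so $\Phi$ is concave. Let $g(n)=\alpha\mathbf{1}_{n\geq d-1}+\beta\mathbf{1}_{n\geq d}$. Then $\EE g(N)$ is a weighted average of the revenues from the prices $d-1$ and $d$, so it suffices to show that $\EE g(N)\geq\Phi(y)$. The second difference $D(n)=g(n+2)-2g(n+1)+g(n)$ is nonnegative for $n\leq d-2$ and nonpositive for $n\geq d-1$.

By adding trials of probability zero, we may take the number $k$ of trials as large as we like. Minimize $\EE g(N)$ over $(q_1,\dots,q_k)\in[0,1]^k$ with $\sum q_i=y$, and among the minimizers choose one with the least $\sum q_i^2$. Let $N_{ij}$ be the sum without trials $i$ and $j$. When $q_i+q_j$ and the other coordinates are fixed, the objective is a constant plus $q_iq_j\EE D(N_{ij})$. It follows that:
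\begin{enumerate}
\item[(i)] If $q_i\neq q_j$, then $\EE D(N_{ij})>0$. Otherwise we could replace both by their average.
\item[(ii)] If $q_i,q_j\in(0,1)$, then $\EE D(N_{ij})\leq0$. Otherwise we could move them apart.
\end{enumerate}
So all coordinates in $(0,1)$ have a common value $q$. Let $\ell$ be their number, and let $s$ be the number of coordinates equal to $1$.

If $\ell\leq1$, the minimizing sum takes values in $\{d-1,d\}$, and the minimum is
\[\alpha+\beta(y-d+1)\geq\alpha+\beta h_1(y-d+1)\geq\Phi(y).\]

If $\ell\geq2$, we claim that no coordinate is zero. Suppose one is, and let $M_1=s+\mathrm{Bin}(\ell-1,q)$ and $M_2=s+\mathrm{Bin}(\ell-2,q)$. By (i) and (ii), $\EE D(M_1)>0\geq\EE D(M_2)$. On the other hand,
\[\PP(M_2=n)=L(n)\PP(M_1=n),\qquad\text{where } L(n)=\frac{s+\ell-1-n}{(\ell-1)(1-q)}.\]
The function $L$ is decreasing, and $L(d-2)>0$ because $s+\ell>y\geq d-1$. The signs of $D$ give $L(n)D(n)\geq L(d-2)D(n)$ for every $n$. Hence $\EE D(M_2)\geq L(d-2)\EE D(M_1)>0$, a contradiction.

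Thus for every large $k$, either the minimum is at least $\Phi(y)$, or it is attained by $s+\mathrm{Bin}\big(k-s,\frac{y-s}{k-s}\big)$ for some integer $0\leq s<y$. As $k\to\infty$, each of these finitely many binomials converges to a Poisson variable of mean $y-s$. The lemma follows.
\end{proof}

The next two lemmas assign a price to each of several segments of the mean, as is done in \cite{Kup}.

\begin{lemma}\label{small}
Every Bernoulli sum $N$ of mean $y\leq3$ satisfies
\[Rev(N)\geq\max(\rr y,\;y-1.29).\]
\end{lemma}
\begin{proof}
The right side is convex in $y$. It equals $\rr y\leq0.56y$ for $y\leq\cc$, and it equals $1.71$ at $y=3$. On each segment we use a concave lower bound on $Rev(N)$, so only the end points need to be checked.

On $[0,1.25]$, Lemma \ref{hoeffding}(b) gives $Rev(N)\geq h_1(y)$. Here $h_1(0)=0$ and $h_1(1.25)>0.713$. On $[2,\cc]$, Lemma \ref{hoeffding}(a) gives $Rev(N)\geq2h_2(y)$. Here $2h_2(2)>1.18$ and $2h_2(\cc)=\rr\cc$.

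On the remaining segments we apply Lemma \ref{mix} with the parameters in Table \ref{tsmall}. In the last row, at $y=\cc$, the term $s=0$ equals $\frac18\cdot2h_2(\cc)+\frac78\cdot3h_3(\cc)=\rr\cc=1.486\ldots$, and the terms $s=1$ and $s=2$ exceed $1.49$ and $1.51$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c||l|l}
\hline
Segment of $y$ & $d$ & $\alpha$ & $\beta$ & $\Phi$ at the end points & Values that suffice\\
\hline
$[1.25,\,1.4]$ & 2 & $1/2$ & $1$ & $0.712,\ 0.7848$ & $0.700,\ 0.784$\\
$[1.4,\,1.55]$ & 2 & $3/8$ & $5/4$ & $0.787,\ 0.8688$ & $0.784,\ 0.868$\\
$[1.55,\,2]$ & 2 & $1/5$ & $8/5$ & $0.876,\ 1.123$ & $0.868,\ 1.120$\\
$[\cc,\,3]$ & 3 & $1/4$ & $21/8$ & $\rr\cc,\ 1.714$ & $\rr\cc,\ 1.710$\\
\hline
\end{tabular}
\caption{Randomized prices for $y\leq3$. Decimal values of $\Phi$ are rounded down.}
\label{tsmall}
\end{table}

For a larger mean we also record a level $j$ that is reached with high probability. The function $U$ below is the quantity that will bound $\EE S$ when there are two weights. We write $x^+=\max(x,0)$.

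\begin{lemma}\label{large}
Let $N$ be a Bernoulli sum of mean $y\geq3$. There are numbers $0<\nu\leq1.77$ and $0<\delta\leq0.05$, and an integer $1\leq j\leq y/2$, such that
\[y\leq\nu Rev(N),\qquad 1-h_j(y)\leq\delta,\]
and for every $c\in[0,1.8]$,
\[U(c):=\nu\Big(1-\frac{(j+1)c}{y}\Big)^{+}+\frac{G(c)}{1-\delta G(c)}<1+\kappa.\]
\end{lemma}
\begin{proof}
We take the parameters from Table \ref{tlarge}. On each bounded segment we have $d\leq y$, so $Rev(N)\geq dh_d(y)$ by Lemma \ref{hoeffding}(a). The function $\nu dh_d(y)-y$ is concave on the segment and nonnegative at both end points, so $y\leq\nu Rev(N)$. The function $1-h_j(y)$ is decreasing, and it is at most $\delta$ at the left end point.

For $y\geq18$, we have $\Var N\leq y\leq y^2/18$. Lemma \ref{moment}(b), applied to $N/Rev(N)$, gives $y\leq1.75\,Rev(N)$. With $j=\lfloor0.4y\rfloor$, the Chernoff bound gives
\[1-h_j(y)\leq\big(e^{-0.6}/0.4^{0.4}\big)^{18}<0.015.\]

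The map $x\mapsto x/(1-\delta x)$ is convex and increasing on $[0,1/\delta)$, and $G$ is convex. Hence $U$ is convex on $[0,1.8]$, and it is enough to bound
\[U(0)=\nu+\frac1{1-\delta}\qquad\text{and}\qquad U(1.8)\leq\nu\Big(1-\frac{1.8(j+1)}{y}\Big)^++\frac{2.157}{1-2.157\,\delta}.\]
On a bounded segment the last expression is largest at the right end point. For $y\geq18$ we use $(j+1)/y\geq0.4$. The resulting bounds appear in the last two columns of the table. All are at most $2.7862<1+\kappa$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l|l|c|l||l|l}
\hline
Segment of $y$ & $d$ & $y/(dh_d(y))$ at the ends & $\nu$ & $j$ & $\delta$ & $U(0)$ & $U(1.8)$\\
\hline
$[3,\,3.5]$ & 3 & $1.7337,\ 1.718$ & 1.7337 & 1 & 0.0498 & 2.7862 & 2.42\\
$[3.5,\,4]$ & 3 & $1.718,\ 1.751$ & 1.751 & 1 & 0.031 & 2.783 & 2.49\\
$[4,\,5]$ & 4 & $1.766,\ 1.701$ & 1.766 & 1 & 0.019 & 2.786 & 2.75\\
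$[5,\,5.5]$ & 4 & $1.701,\ 1.723$ & 1.723 & 2 & 0.041 & 2.766 & 2.40\\
$[5.5,\,7]$ & 5 & $1.713,\ 1.693$ & 1.713 & 2 & 0.027 & 2.741 & 2.69\\
$[7,\,9]$ & 6 & $1.669,\ 1.697$ & 1.697 & 3 & 0.030 & 2.728 & 2.65\\
$[9,\,12]$ & 8 & $1.664,\ 1.648$ & 1.664 & 4 & 0.022 & 2.687 & 2.69\\
$[12,\,18]$ & 11 & $1.672,\ 1.688$ & 1.688 & 6 & 0.021 & 2.710 & 2.77\\
$[18,\,\infty)$ & -- & -- & 1.75 & $\lfloor0.4y\rfloor$ & 0.015 & 2.766 & 2.72\\
\hline
\end{tabular}
\caption{Parameters for $y\geq3$. Computed values are rounded up.}
\label{tlarge}
\end{table}

Since $\nu<\kappa$, Lemmas \ref{small} and \ref{large} together give the case $m=1$ of \eqref{goal}.

\begin{corollary}\label{one}
Every Bernoulli sum $N$ satisfies $\EE N\leq\kappa Rev(N)$.
\end{corollary}

With two weights we use one more kind of bundle price: the value of one expensive item plus $j$ cheap ones. It is accepted almost as often as the price of one expensive item alone.

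\begin{lemma}\label{two}
Let $S=pN_1+p'N_2$, where $0<p<p'$ and $N_1,N_2$ are independent Bernoulli sums. Then
\[\EE S\leq(1+\kappa)Rev(S).\]
\end{lemma}
\begin{proof}
By Corollary \ref{one} we may assume that both sums have positive mean. Scale the weights so that $Rev(S)=1$. If $p'\leq1$, then $\EE S<2.75$ by Lemma \ref{moment}(a). So assume $p'>1$.

Let $N=N_1+N_2$, $y=\EE N$ and $c=\EE N_2$, so that
\[\EE S=p(y-c)+p'c.\]
Since $S\geq pN$, we have $p\,Rev(N)\leq1$. Corollary \ref{one}, applied to $N$ and to $N_2$, gives $py\leq\kappa$ and $p'c\leq\kappa$. In particular $c<1.8$. By Lemma \ref{hoeffding}(b), the price $p'$ is accepted with probability at least $1-e^{-c}$, so also $p'c\leq G(c)$. We distinguish two cases.

\emph{Case 1: $y\leq3$.} Lemma \ref{small} gives $p(y-1.29)\leq1$. If $c\geq1.29$, then $\EE S\leq1+p'c\leq1+\kappa$. If $c<1.29$, then $\EE S\leq f(c)$, where $f(x)=p(y-x)+G(x)$. The function $f$ is convex, with $f(0)\leq\kappa+1$ and $f(1.29)\leq1+1.78$. Hence $\EE S\leq1+\kappa$.

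\emph{Case 2: $y\geq3$.} Take $\nu,\delta,j$ from Lemma \ref{large}, applied to $N$. Then $py\leq\nu$, and so $jp\leq\nu/2<p'$. We also have $j\leq y-c$. For $j=1$ this follows from $y\geq3$, and for $j\geq2$ it follows from $y\geq2j\geq j+2$. Lemma \ref{hoeffding}(a) therefore applies to $N_1$ and gives
\[\eta:=\PP(N_1<j)\leq e^{-(y-c)}\sum_{i<j}\frac{(y-c)^i}{i!}\leq e^c\big(1-h_j(y)\big)\leq e^c\delta<\frac12.\]

The price $p'+jp$ is accepted when $N_2\geq2$, and also when $N_2=1$ and $N_1\geq j$. By independence, its acceptance probability is at least $\EE g(N_2)$, where $g(0)=0$, $g(1)=1-\eta$ and $g(n)=1$ for $n\geq2$. This $g$ is concave because $\eta<1/2$. By Lemma \ref{hoeffding}(b),
\[\PP(S\geq p'+jp)\geq1-e^{-c}-\eta ce^{-c}\geq1-e^{-c}-c\delta=c\cdot\frac{1-\delta G(c)}{G(c)}.\]
This price earns at most $1$, so $(p'+jp)c\leq G(c)/(1-\delta G(c))$. Therefore
\[\EE S=py\Big(1-\frac{(j+1)c}{y}\Big)+(p'+jp)c\leq U(c)<1+\kappa.\qedhere\]
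\end{proof}

\begin{lemma}\label{many}
Inequality \eqref{goal} holds for every $m\geq1$ and every weighted Bernoulli sum $S$ with at most $m$ different weights.
\end{lemma}
\begin{proof}
We use induction on $m$. Corollary \ref{one} and Lemma \ref{two} cover $m\leq2$. After discarding trials of probability zero, suppose that $S$ has exactly $m\geq3$ weights, and scale so that $Rev(S)=1$. Let $p'$ be the largest weight and $p$ the second largest. If $p'\leq1$, we are done by Lemma \ref{moment}(a), so assume $p'>1$.

Let $c$ be the expected number of successful trials of weight $p'$. As in the previous proof, $p'c\leq G(c)$. Obtain $S'$ from $S$ by lowering the weight $p'$ to $\max(p,1)$. Then $Rev(S')\leq1$ and
\[\EE S-\EE S'\leq(p'-1)c\leq G(c)-c\leq1.\]
If $p\geq1$, then $S'$ has $m-1$ weights, and $\EE S'\leq m-2+\kappa$ by induction. If $p<1$, then all weights of $S'$ are at most $1$, and Lemma \ref{moment}(a) gives $\EE S'<2.75<m-2+\kappa$. In both cases $\EE S\leq m-1+\kappa$.
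\end{proof}

It remains to pass to general distributions. We do so by rounding each value down to its price or to zero, following \cite{HN,Kup}.

\begin{theorem*}
Let $F$ be a product distribution, and let the prices $p_1,\dots,p_k$ take at most $m$ different values. Then
\[BRev(F)\geq\rr_m\sum_ip_i\PP(X_i\geq p_i).\]
If $F$ has at most $m$ types, then $BRev(F)\geq\rr_mSRev(F)$.
\end{theorem*}
\begin{proof}
Let $S=\sum_ip_i\mathbf{1}_{X_i\geq p_i}$, omitting items of price zero. This is a weighted Bernoulli sum with at most $m$ weights, and its mean is the revenue of the separate sale. Since $\sum_iX_i\geq S$, Lemma \ref{many} gives $BRev(F)\geq Rev(S)\geq\rr_m\EE S$.

For the second statement, note that $SRev(F)$ is the supremum of the revenues of separate sales that use one price per type.
\end{proof}

\section{Prices in a Bounded Range}

We end with the proof of Theorem \ref{range}, again giving the example first.

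\begin{proof}[Proof of Theorem \ref{range}]
Let $v_i=H^{i/n}$ for $0\leq i\leq n$, and let $0<\eta<1$. Item $i$ is worth either $v_i$ or $0$. It is worth $v_i$ with probability $\eta(1/v_i-1/v_{i+1})$ if $i<n$, and with probability $\eta/H$ if $i=n$. The prices $v_i$ earn $\eta\big(1+n(1-H^{-1/n})\big)$. The probability that some item is worth at least $t$ is at most $\eta/t$. The probability that at least two items have positive value is at most $\eta^2$, and the total value never exceeds $(n+1)H$. Hence $BRev\leq\eta+(n+1)H\eta^2$. Letting $\eta\to0$ and then $n\to\infty$ gives the ratio $1+\ln H$.

For the guarantee, it suffices as before to consider a weighted Bernoulli sum $S$ with weights in $[1,H]$. Let $\mu=\EE S$ and $b=Rev(S)>0$. If $b\geq H/2$, then Lemma \ref{moment}(a), applied to $S/(2b)$, gives $\mu<5.5b<(1+\ln H)b$. So assume $u:=b/H<1/2$.

Let $z=\EE\min(S,H)/H$. We have $\PP(S\geq t)\leq\min(1,b/t)$ for all $t>0$. We also have $\PP(S\geq t)\leq b$ for $0<t\leq1$, since $S$ takes no values in $(0,1)$. Integrating over $[0,H]$ gives the two bounds
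\[z\leq u(1+\ln H)\qquad\text{and}\qquad z\leq u(1-\ln u)<0.85.\]
For $x_i\in[0,1]$ we have $\min(1,\sum x_i)\geq1-\prod(1-x_i)$. Taking $x_i=p_iB_i/H$ and using independence, we get $z\geq1-e^{-\mu/H}$. Thus
\[\mu\leq-H\ln(1-z)\leq H(z+1.5z^2),\]
where the last step holds because $(-\ln(1-z)-z)/z^2$ is increasing and is less than $1.5$ at $z=0.85$.

If $b\leq10$, the first bound on $z$ gives $\mu/b\leq1+\ln H+15(1+\ln H)^2/H$. If $b>10$, the second bound, together with $u(1-\ln u)^2\leq4/e$, gives
\[\mu/b\leq1+\ln H-\ln10+6/e<1+\ln H.\qedhere\]
\end{proof}

\end{document}
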